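\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Extrapolation under subgaussian shift]{Separation of distributions and extrapolation under subgaussian shift with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the test distributions to which networks with one hidden layer extrapolate from Gaussian, or Gaussian-smoothed subgaussian, training data. Two such networks that are close in mean square on the training distribution are close on every subgaussian distribution. The loss is polynomial in the width and the weights, does not depend on the dimension, and involves no density ratio. Subgaussian tails are also necessary. For a shift dominated in convex order by $s$ times the training noise, the probability of a given test error decays like the power $1/(1+s^2)$ of the training risk. A rotation-averaged separating function shows that this exponent is optimal for every $s$ and that a power of the width must be lost. With two hidden layers the statement is false.
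\end{abstract}

\maketitle

\section{Introduction}

The classical theory of covariate shift \cite{bendavid,cortes} says that a model which is accurate on a training distribution $P$ stays accurate on a test distribution $Q$, provided that the density ratio $dQ/dP$ is bounded or that the model class cannot tell $P$ from $Q$. In high dimension these hypotheses are very restrictive. The standard Gaussian on $\R^n$ and the uniform distribution on $\{-1,1\}^n$ have the same mean and covariance, yet they are mutually singular and two ReLU units tell them apart. Dong and Ma \cite{dong} asked for which $P$, $Q$ and nonlinear model classes agreement on $P$ forces agreement on $Q$. They singled out networks with one hidden layer as a source of difficulty, showing that on the sphere such networks need not extrapolate beyond the support of $P$.

Several positive results go past bounded density ratios, but they do not answer the question for these networks. First, some restrict the model. The theorems of \cite{dong} concern sums of functions of prescribed coordinates, and require the marginals of those coordinates to be nearly unchanged. Kalavasis, Zadik and Zampetakis \cite{kalavasis} treat polynomials of low degree, with constants that depend on density ratios to a log-concave measure, and they point out that their inequalities do not apply to neural networks. Second, the transfer exponents of Hanneke and Kpotufe \cite{hanneke} take a polynomial relation between the two risks as a hypothesis. Third, the algorithms of Chandrasekaran, Klivans, Lee and Stavropoulos \cite{chandra} do handle networks, but they see unlabeled test data and may refuse to answer when they detect a shift.

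We answer the question for networks with one hidden layer, with any Lipschitz activation and arbitrary weight vectors and biases, when $P$ is a subgaussian distribution blurred by Gaussian noise. Extrapolation from $P$ to $Q$ holds with a polynomial, dimension-free loss if and only if $Q$ is subgaussian (Theorem \ref{iff}). In other words, a shift that is harmless for single neurons is harmless for all shallow networks. It follows that polynomially many samples from $P$ determine a network on all subgaussian distributions at once (Theorem \ref{samples}). Both statements come from a transfer inequality with an explicit, optimal exponent (Theorem \ref{main}). Test points may be displaced by a distance of order $\sqrt n$, where a single neuron already rules out any useful pointwise bound.

Our starting point is the Urysohn-type construction of Sung \cite{sung}. A failure of extrapolation is a network that separates $Q$ from $P$, being large on the first and tiny on the second. Sung separates a point from a closed set with one hidden layer by averaging slab functions over the rotation group, and then sharpens the separation with a second layer. The first step leaves a small residue along every slab. We turn his construction into a quantitative one, which gives our lower bound (Theorem \ref{lower}). We then prove that no shallow network avoids the residue, by averaging an inverse Gram matrix over the translation group. The second layer erases the residue, and extrapolation then fails (Theorem \ref{deep}).

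Two limitations should be stated. The results concern error and sample size, and we give no efficient training algorithm. Also, while the exponent of the training risk is exact, the exponent of the width is only located between $1/(1+s^2)$ and $1$.

\section{Preliminaries}

Let $\mathcal R(N,L)$ be the set of functions
$$f(x)=\sum_{j=1}^N\varphi_j(w_j\cdot x),\qquad x\in\R^n,$$
where the $w_j$ are unit vectors, $\varphi_j:\R\to\R$ is $L_j$-Lipschitz, and $\sum_jL_j\le L$. For any $1$-Lipschitz activation $\sigma$ it contains all networks
$$a_0+\sum_{j=1}^Na_j\sigma(u_j\cdot x+b_j)\qquad\textrm{with}\qquad\sum_{j=1}^N|a_j|\,\|u_j\|\le L .$$
We write $\mathcal N(N,L)$ for the set of these networks when $\sigma$ is the ReLU function $\tau(u)=\max(0,u)$. If a model and the ground truth lie in $\mathcal R(N,L)$, their difference lies in $\mathcal R(2N,2L)$. So it is enough to study a single function $f$ with small norm $\|f\|_P:=(\int f^2dP)^{1/2}$. Dividing by $L$, we may take $L=1$.

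The letter $Z$ always denotes a standard Gaussian vector in $\R^n$, and $\zeta$ a standard Gaussian number. Both are independent of everything else. We write $Y\preceq sZ$ if $\E F(Y)\le\E F(sZ)$ for every convex $F:\R^n\to\R$. By Jensen's inequality, any conditional expectation of a copy of $sZ$ has this property. For example, the uniform distribution on $\{-1,1\}^n$ has it with $s=\sqrt{\pi/2}$.

A random vector $Y$, or its law, is called \emph{$b$-subgaussian} if
$$\PP(|w\cdot Y|>t)\le2e^{-t^2/2b^2}\qquad\textrm{for all unit vectors $w$ and all }t\ge0 .$$
We shall use two known theorems. The first is van Handel's form \cite[Theorem 1.1]{handel} of Talagrand's comparison theorem: a centered $1$-subgaussian vector $Y$ satisfies $Y\preceq cZ$ for a universal constant $c$. If $Y$ is $b$-subgaussian, then $\|\E Y\|\le\sqrt{2\pi}\,b$ and $(Y-\E Y)/5b$ is $1$-subgaussian. Hence, for a universal $c_0$,
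\begin{equation}\label{comparison}
\|\E Y\|\le3b\qquad\textrm{and}\qquad Y-\E Y\preceq c_0bZ .
\end{equation}
The second is Tropp's corollary \cite[Corollary 3.3]{tropp} of Lieb's concavity theorem: $\E\tr\exp(H+W)\le\tr\exp(H+\log\E e^W)$ for a fixed Hermitian matrix $H$ and a random Hermitian matrix $W$. Since $\E e^{\zeta A}=e^{A^2/2}$, applying it $n$ times gives
\begin{equation}\label{lieb}
\E\tr\exp\Big(\sum_{k=1}^nZ_kA_k-\frac12\sum_{k=1}^nA_k^2\Big)\le D
\end{equation}
for all Hermitian $D\times D$ matrices $A_1,\dots,A_n$.

Given distinct $\xi_1,\dots,\xi_D\in\R^n$, an \emph{exponential sum} with these frequencies is a complex linear combination of the functions $e^{i\xi_j\cdot y}$. The origin is $\mathbf o$, and $\mathbf e=(1,0,\dots,0)$. Hermitian matrices are compared in the positive semidefinite order. Constants such as $C_s$ or $C_k$ depend only on their subscripts and may change from line to line. None of them depends on $n$.

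\section{Separation and non-separation lemmas}

We begin by separating a point from a Gaussian cloud. The function $1-h$ below is a version of the hole-like function of \cite[Lemmas 3.1 and 3.3]{sung}. We make three changes. Only rotations fixing $\mathbf e$ are used, so that all slabs stay away from the cloud. The profile has vanishing moments, in the spirit of van Nuland's mean-zero profile \cite{nuland}. Finally, the Riemann sum is replaced by a random sample.

\begin{Lemma}\label{hole}
Let $k\ge1$ and $n\ge2k+4$ be integers, $0<r\le1$, $t\ge0$, and let $M\le r^{-2k}$ be a positive integer. Then there exists $h\in\mathcal N((k+3)M,2^{k+3}/r)$ such that $h(\mathbf o)=1$,
$$\E h(Z-t\mathbf e)^2\le C_k\frac rM\,e^{2t-t^2/2},$$
and $\E h(Z-T\mathbf e)^2\to0$ as $T\to\infty$.
\end{Lemma}
\begin{proof}
In one variable put
$$\psi(u)=\sum_{j=0}^{k+2}(-1)^j\binom{k+2}{j}\tau(u+1-j).$$
This is the $k$-th backward difference of the hat function $\chi(u)=\tau(1-|u|)$. So $\psi(0)=1$ and $\psi$ vanishes outside $[-1,k+1]$.

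Let $d=2k+3$, $x'=(x_2,\dots,x_{d+1})$ and $\alpha=1/(1+t)$. For a unit vector $\omega\in\R^d$ define the slab function
$$\Phi_\omega(x)=\psi\Big(\frac{x_1+\alpha\,\omega\cdot x'}{r}\Big)\in\mathcal N(k+3,2^{k+3}/r).$$
Let $\bar\Phi$ be its average over the action of $SO(d)$ on $\omega$.

All these functions vanish unless $x_1\ge-r-\alpha\|x'\|$. For such $x_1$ the density of $Z_1-t$ is at most $e^{-t^2/2-tx_1}\le e^{t-t^2/2+\|x'\|}$. Thus for $F=\Phi_\omega$ or $F=\bar\Phi$,
\begin{equation}\label{tilt}
\E F(Z-t\mathbf e)^2\le e^{t-t^2/2}\,\E\Big[e^{\|Z'\|}\int_\R F(x_1,Z')^2dx_1\Big].
\end{equation}
For $F=\Phi_\omega$ the inner integral is $r\|\psi\|_2^2$, so $\E\Phi_\omega(Z-t\mathbf e)^2\le C_kre^{t-t^2/2}$.

The average is much smaller. A coordinate of a uniform unit vector in $\R^d$ has density $p(u)=c_k\tau(1-u^2)^k$, whose $k$-th weak derivative is in $L^2$. With $b=\alpha\|x'\|>0$ and $p_b(u)=p(u/b)/b$ we have $\bar\Phi(\cdot,x')=\psi(\cdot/r)*p_b$. Moving the $k$ differences of step $r$ from $\chi(\cdot/r)$ onto $p_b$ and using Young's inequality,
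$$\|\bar\Phi(\cdot,x')\|_2\le\|\chi(\cdot/r)\|_1\cdot r^k\|p_b^{(k)}\|_2=r^{k+1}b^{-k-1/2}\|p^{(k)}\|_2 .$$
The expectation of $e^{\|Z'\|}\|Z'\|^{-2k-1}$ is finite because $d>2k+1$. So (\ref{tilt}) gives
$$\E\bar\Phi(Z-t\mathbf e)^2\le C_kr^{2k+2}(1+t)^{2k+1}e^{t-t^2/2}\le C_k\frac rMe^{2t-t^2/2}.$$

Now take $h=\frac1M\sum_{j=1}^M\Phi_{\omega_j}$ with independent uniform $\omega_j$. Then $h(\mathbf o)=1$. At each $x$ the mean of $h(x)^2$ is at most $\bar\Phi(x)^2+\frac1M\E_\omega\Phi_\omega(x)^2$, so some choice of the $\omega_j$ satisfies the required bound. The last assertion follows by dominated convergence, since $h$ is bounded and, for each $z$, $h(z-T\mathbf e)=0$ for large $T$.
\end{proof}

We turn to the opposite direction, first for exponential sums. For $n=1$, pointwise bounds in terms of the Gaussian norm were obtained by Erd\'elyi, Musco and Musco \cite{erdelyi}. In any dimension, the bound $|g(\mathbf o)|^2\le D\,\E|g(Z)|^2$ is a case of Vyb\'iral's inequality for Schur products \cite{vybiral}. We must reach points of norm about $\sqrt n$, where the factor $e^{\|y\|^2/2}$ lost by translating is useless. The essential features of the next lemma are therefore (\ref{moment}) and the convexity of $\Psi$. Its proof is a matrix analogue of the Li--Yau proof of the Harnack inequality \cite{liyau}.

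\begin{Lemma}\label{harnack}
For any distinct $\xi_1,\dots,\xi_D\in\R^n$ there exists a convex function $\Psi:\R^n\to\R$ such that $\Psi(y)\le\|y\|^2/2$,
\begin{equation}\label{moment}
\E\exp\big(\Psi(sZ)/s^2\big)\le D\qquad\textrm{for all }s>0,
\end{equation}
and every exponential sum $g$ with these frequencies satisfies
\begin{equation}\label{pointwise}
|g(y)|^2\le D\,e^{\Psi(y)}\,\E|g(Z)|^2\qquad\textrm{for all }y\in\R^n .
\end{equation}
\end{Lemma}
\begin{proof}
Let $v(y)\in\mathbb C^D$ be the column vector with entries $e^{i\xi_j\cdot y}$, and $U(y)$ the diagonal matrix with the same entries, so that $v(y+z)=U(y)v(z)$. For a $D\times D$ matrix $A$ define
$$\partial_kA=\frac{\partial}{\partial y_k}\Big|_{y=\mathbf o}U(y)^*AU(y),\qquad\Delta=\sum_{k=1}^n\partial_k^2,$$
and, for $t\geq0$, the average over translations
$$\mathcal T_tA=\E\,U(\sqrt tZ)^*AU(\sqrt tZ).$$
These three operations multiply the entry $A_{jl}$ by $i(\xi_l-\xi_j)_k$, by $-\|\xi_j-\xi_l\|^2$, and by $e^{-t\|\xi_j-\xi_l\|^2/2}$ respectively. So they commute, they preserve Hermitian matrices, and $\frac d{dt}\mathcal T_t=\frac12\mathcal T_t\Delta$. Each $\partial_k$ obeys the Leibniz rule.

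For $a>0$ let $G_a=\E\,v(\sqrt aZ)v(\sqrt aZ)^*$. It is positive definite, since distinct exponentials are linearly independent. Its entries are $e^{-a\|\xi_j-\xi_l\|^2/2}$, so $G'=\frac12\Delta G$, where the prime is $d/da$. Put $B_a=G_a^{-1}$. The Leibniz rule gives
$$\partial_kB=-B(\partial_kG)B,\qquad\partial_k^2B=-B(\partial_k^2G)B+2(\partial_kB)B^{-1}(\partial_kB).$$
Since $B'=-BG'B$, it follows that
$$B'=\frac12\Delta B-\sum_k(\partial_kB)B^{-1}(\partial_kB).$$

Now define the positive definite matrices
$$S_a=\mathcal T_{1-a}B_a,\qquad\tfrac12\le a\le1 .$$
When we differentiate, the Laplacians cancel:
$$S'=-\sum_k\mathcal T_{1-a}\big((\partial_kB)B^{-1}(\partial_kB)\big).$$
The block matrix
$$\begin{pmatrix}B&\partial_kB\\ \partial_kB&(\partial_kB)B^{-1}(\partial_kB)\end{pmatrix}$$
is positive semidefinite. It remains so when $\mathcal T_{1-a}$ is applied to each block, because this is an average of unitary conjugations. Taking the Schur complement, as in the operator Schwarz inequality \cite{ruskai}, we obtain
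\begin{equation}\label{hj}
S'\le-\sum_k(\partial_kS)S^{-1}(\partial_kS).
\end{equation}

Introduce the Hermitian matrices $H_k(a)=S_a^{-1/2}(\partial_kS_a)S_a^{-1/2}$, and set
$$\lambda_a(y)=\lambda_{\max}\Big(\sum_ky_kH_k(a)-\frac12\sum_kH_k(a)^2\Big),\qquad\Psi(y)=2\int_{1/2}^1\lambda_a(y)\,da .$$
Each $\lambda_a$ is convex, being the largest eigenvalue of an affine function of $y$. From $\sum_k(H_k-y_kI)^2\ge0$ we get $\lambda_a(y)\le\|y\|^2/2$. Applying (\ref{lieb}) to $A_k=H_k(a)/s$ gives $\E\exp(\lambda_a(sZ)/s^2)\le D$. As $\Psi$ is an average of the $\lambda_a$, it inherits the first two properties, and it satisfies (\ref{moment}) by Jensen's inequality.

It remains to prove (\ref{pointwise}). Fix $y$, and let $v_a=v((2a-1)y)$ and $\phi(a)=v_a^*S_av_a>0$. By (\ref{hj}),
\begin{eqnarray*}
\phi'(a)&=&v_a^*\Big(S'+2\sum_ky_k\partial_kS\Big)v_a\\
&\le&(S^{1/2}v_a)^*\Big(2\sum_ky_kH_k-\sum_kH_k^2\Big)(S^{1/2}v_a)\ \le\ 2\lambda_a(y)\phi(a).
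\end{eqnarray*}
Hence $\phi(1)\le e^{\Psi(y)}\phi(1/2)$. At the two ends, $\phi(1)=v(y)^*G_1^{-1}v(y)$ and
$$\phi(1/2)=\E\,v(Z/\sqrt2)^*B_{1/2}\,v(Z/\sqrt2)=\tr(B_{1/2}G_{1/2})=D .$$
Finally write $g=c^*v$ with $c\in\mathbb C^D$. Then $\E|g(Z)|^2=c^*G_1c$, and $|g(y)|^2\le(c^*G_1c)\,\phi(1)$ by the Cauchy--Schwarz inequality.
\end{proof}

Because $\Psi$ is convex, the Gaussian in (\ref{moment}) can be replaced by any vector that it dominates.

\begin{Lemma}\label{sums}
Let $(X,Y)$ be any pair of random vectors in $\R^n$ with $Y-m\preceq sZ$, where $m\in\R^n$ and $s\ge0$. Let $g_x$ be exponential sums with the same $D$ frequencies, depending measurably on $x\in\R^n$. Then for any $\beta>s^2$,
$$\E|g_X(Y)|^{\frac2{1+\beta}}\le D\exp\Big(\frac{\|m\|^2}{2(\beta-s^2)}\Big)\big(\E|g_X(Z)|^2\big)^{\frac1{1+\beta}} .$$
\end{Lemma}
\begin{proof}
We claim that
\begin{equation}\label{shifted}
\E e^{\Psi(Y)/\beta}\le D\exp\Big(\frac{\|m\|^2}{2(\beta-s^2)}\Big).
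\end{equation}
If $s=0$, then $Y=m$, and this follows from $\Psi(m)\le\|m\|^2/2$. Otherwise put $\theta=1-s^2/\beta\in(0,1)$ and $\tilde s=s/(1-\theta)$, so that $(1-\theta)/\beta=1/\tilde s^2$. By convexity,
$$\frac{\Psi(Y)}\beta\le\frac\theta\beta\Psi\Big(\frac m\theta\Big)+\frac{1-\theta}\beta\Psi\Big(\frac{Y-m}{1-\theta}\Big)\le\frac{\|m\|^2}{2(\beta-s^2)}+\frac1{\tilde s^2}\Psi\Big(\frac{Y-m}{1-\theta}\Big).$$
The function $e^{\Psi/\tilde s^2}$ is convex and $(Y-m)/(1-\theta)\preceq\tilde sZ$. So (\ref{shifted}) follows from (\ref{moment}).

Let $\rho(x)^2=\E|g_x(Z)|^2$. By (\ref{pointwise}) and H\"older's inequality,
$$\E|g_X(Y)|^{\frac2{1+\beta}}\le D^{\frac1{1+\beta}}\big(\E e^{\Psi(Y)/\beta}\big)^{\frac\beta{1+\beta}}\big(\E\rho(X)^2\big)^{\frac1{1+\beta}},$$
and (\ref{shifted}) finishes the proof.
\end{proof}

A slightly smoothed shallow network is close to a short exponential sum around every point, and the frequencies do not depend on the point. For $\nu>0$ write $f_\nu(x)=\E f(x+\nu Z)$.

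\begin{Lemma}\label{fourier}
Let $f\in\mathcal R(N,1)$, $\nu>0$, $R>0$, and let $M$ be a positive integer. Then there exist exponential sums $g_x$, continuous in $x\in\R^n$ and with a common set of at most $2MN+1$ frequencies, such that for all $x$ and $y$
$$|f_\nu(x+y)-g_x(y)|\le\mathrm{err}(y):=2\sum_jL_j\,\E\,\tau(|w_j\cdot y+\nu\zeta|-R)+Re^{-(\nu M/R)^2}.$$
\end{Lemma}
\begin{proof}
Let $\Lambda$ be the $4R$-periodic function equal to $u$ on $[-R,R]$ and to $2R-u$ on $[R,3R]$. It is $1$-Lipschitz, and $|u-\Lambda(u)|\le2\tau(|u|-R)$. Put $\tilde\varphi_{j,x}(u)=\varphi_j(w_j\cdot x+\Lambda(u))$. Then $f_\nu(x+y)$ differs from
\begin{equation}\label{periodic}
\sum_j\E\,\tilde\varphi_{j,x}(w_j\cdot y+\nu\zeta)
\end{equation}
by at most the first term of $\mathrm{err}(y)$.

Expand $\tilde\varphi_{j,x}(u)=\sum_{k\in\mathbb Z}c_{jk}(x)e^{i\omega_ku}$ with $\omega_k=\pi k/2R$. Parseval's identity for the derivative gives $\sum_k\omega_k^2|c_{jk}|^2\le L_j^2$. By the Cauchy--Schwarz inequality,
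$$\sum_{|k|>M}|c_{jk}|\le L_j\Big(\frac{8R^2}{\pi^2M}\Big)^{1/2}\le L_jR .$$
The function (\ref{periodic}) equals $\sum_{j,k}c_{jk}(x)e^{-\nu^2\omega_k^2/2}e^{i\omega_kw_j\cdot y}$. Let $g_x(y)$ be the part with $|k|\le M$. The remainder is at most $Re^{-\nu^2\omega_M^2/2}\le Re^{-(\nu M/R)^2}$ in absolute value.
\end{proof}

\section{Main Theorem}

In the following theorem $X$ is an arbitrary clean input, $X+Z$ is the training input, and $X+Y$ is the test input. The shift $Y$ may depend on $X$ in any way. Only its marginal law is restricted. Other noise levels reduce to this one by rescaling $\R^n$.

\begin{Theorem}\label{main}
Let $(X,Y)$ be any pair of random vectors in $\R^n$ with $Y-m\preceq sZ$, where $m\in\R^n$ and $s\ge0$. Let $0<\delta\le\epsilon\le1$ and $\ell=\log(e/\delta)$. If $f\in\mathcal R(N,1)$ and $\E f(X+Z)^2\le\delta^2$, then
$$\PP\big(|f(X+Y)|>\epsilon\big)\le C_s\,\ell^{3/2}e^{5\|m\|\sqrt\ell}\cdot\frac N\epsilon\Big(\frac{\delta^2}{\epsilon^2}\Big)^{\frac1{1+s^2}} .$$
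\end{Theorem}
\begin{proof}
Apply Lemma \ref{fourier} with
$$\nu=\frac\epsilon{4\sqrt\ell},\qquad R=\|m\|+(1+s)\sqrt{8\ell},\qquad M=\Big\lceil\frac R\nu\sqrt{2\ell+\log R}\Big\rceil .$$
Then $Re^{-(\nu M/R)^2}\le e^{-2\ell}\le\delta^2$, and the number of frequencies is
\begin{equation}\label{count}
D\le C_s(1+\|m\|)^2\ell^{3/2}N/\epsilon .
\end{equation}
Put $a=1-\nu^2\ge15/16$.

We first estimate the error term, using $\E\,\tau(|\zeta|-u)^2\le e^{-u^2/2}$ for $u\ge0$. The variable $\sqrt a\,w_j\cdot Z+\nu\zeta$ is standard Gaussian. So the inequalities of Minkowski and Jensen give
$$\big(\E\,\mathrm{err}(\sqrt aZ)^2\big)^{1/2}\le2e^{-R^2/4}+\delta^2\le3\delta^2 .$$
Jensen's inequality also gives $\E f_\nu(X+\sqrt aZ)^2\le\E f(X+Z)^2\le\delta^2$. Hence
\begin{equation}\label{train}
\E|g_X(\sqrt aZ)|^2\le(4\delta)^2 .
\end{equation}
The function $\mathrm{err}$ is convex, and $\sqrt{s^2+\nu^2}\le1+s$. Therefore
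\begin{equation}\label{test}
\E\,\mathrm{err}(Y)\le\E\,\mathrm{err}(m+sZ)\le2(1+s)\,\E\,\tau(|\zeta|-\sqrt{8\ell})+\delta^2\le(3+2s)\delta^2 .
\end{equation}

We have $|f-f_\nu|\le\nu\sum_jL_j\E|\zeta|\le\epsilon/4$ everywhere. So $|f(X+Y)|>\epsilon$ implies that $\mathrm{err}(Y)>\epsilon/4$ or $|g_X(Y)|>\epsilon/2$. By (\ref{test}) the first event has probability at most $4(3+2s)\delta^2/\epsilon^2$, which is within the asserted bound.

For the second event apply Lemma \ref{sums} to the sums $g_x(\sqrt a\,\cdot)$ and the pair $(X,Y/\sqrt a)$, with
$$\beta=\frac{s^2}a+\frac{\|m\|}{\sqrt\ell}+\frac1\ell .$$
The exponential factor in that lemma is then at most $e^{\|m\|\sqrt\ell}$. By (\ref{train}) and Markov's inequality,
$$\PP\big(|g_X(Y)|>\epsilon/2\big)\le64\,De^{\|m\|\sqrt\ell}\,(\delta/\epsilon)^{\frac2{1+\beta}} .$$
Moreover $0\le\log(\epsilon/\delta)\le\ell$ and
$$\frac2{1+s^2}-\frac2{1+\beta}\le\frac{2(\beta-s^2)}{1+s^2}\le\frac{2\nu^2}a+\frac{2\|m\|}{\sqrt\ell}+\frac2\ell\le\frac{2\|m\|}{\sqrt\ell}+\frac3\ell .$$
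Thus replacing $\beta$ by $s^2$ in the exponent costs a factor of at most $e^{3+2\|m\|\sqrt\ell}$. The theorem follows from (\ref{count}) and $(1+\|m\|)^2\le e^{2\|m\|\sqrt\ell}$.
\end{proof}

For instance, take $X=\mathbf o$ and $Y$ uniform on $\{-1,1\}^n$. A network in $\mathcal R(N,1)$ with Gaussian norm at most $\delta$ is bounded by $\epsilon$ on the whole cube, except for a fraction $C\ell^{3/2}(N/\epsilon)(\delta/\epsilon)^{4/(2+\pi)}$ of the vertices. Exceptional vertices do occur: the unit $\tau(y\cdot x/\sqrt n-\sqrt n+1)$ equals $1$ at the vertex $y$ and has Gaussian norm $e^{-\Omega(n)}$.

We can now characterize the admissible test distributions.

\begin{Theorem}\label{iff}
Let $P$ be the law of $X+Z$, where $X$ is $b$-subgaussian. There exist $C,\theta>0$, depending only on $b$, such that for every $b$-subgaussian $Q$ and every $N$,
\begin{equation}\label{transfer}
\|f\|_Q\le CN\|f\|_P^\theta\qquad\textrm{for all }f\in\mathcal R(N,1)\textrm{ with }\|f\|_P\le1 .
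\end{equation}
Conversely, suppose that a law $Q$ satisfies (\ref{transfer}), with some $C,\theta>0$ and $N=1$, for the ReLU units $f\in\mathcal N(1,1)$ alone. Then $Q$ is $b'$-subgaussian, where $b'$ depends only on $b$, $C$ and $\theta$.
\end{Theorem}
\begin{proof}
Let $\tilde X$ have law $Q$ and be independent of $X$. Put $Y=\tilde X-X$ and $m=\E Y$. Applying (\ref{comparison}) to $\tilde X$ and to $-X$ in turn, we get $\|m\|\le6b$ and $Y-m\preceq sZ$ with $s=\sqrt2c_0b$. Let $\gamma=1/(1+s^2)$.

Take any $\delta\in(0,1]$ with $\|f\|_P\le\delta$. Set $\epsilon=\delta^{\gamma/6}$, and let $A$ be the event $|f(X+Y)|>\epsilon$. Since $\ell^{3/2}e^{30b\sqrt\ell}\le C_b\delta^{-\gamma/2}$, Theorem \ref{main} gives
$$\PP(A)\le C_b\delta^{-\gamma/2}N\epsilon^{-3}\delta^{2\gamma}=C_bN\delta^\gamma .$$
On $A$ we use the Lipschitz estimate
$$|f(x+y)|\le\E|f(x+Z)|+W(y),\qquad W(y)=1+\sum_jL_j|w_j\cdot y| .$$
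Here $\E W(Y)^4\le C_b$ by Minkowski's inequality. Consequently
$$\|f\|_Q^2\le\epsilon^2+2\delta^2+2\big(\E W(Y)^4\,\PP(A)\big)^{1/2}\le C_b\sqrt N\delta^{\gamma/3}.$$
This proves (\ref{transfer}) with $\theta=\gamma/6$.

For the converse take $f(x)=\tau(w\cdot x-t)$ with a unit vector $w$. As $P$ is subgaussian, there exist $c,t_0>0$ depending only on $b$ such that $\|f\|_P\le e^{-ct^2}$ for $t\ge t_0$. For such $t$,
$$Q(w\cdot x>t+1)\le\|f\|_Q^2\le C^2e^{-2c\theta t^2}.$$
Using this for $w$ and $-w$ gives the assertion.
\end{proof}

In learning terms, one sample of polynomial size serves all test distributions.

\begin{Theorem}\label{samples}
Let $P$ be as in Theorem \ref{iff}, $f_*\in\mathcal R(N,1)$ and $0<\epsilon<1$. Draw $J\ge(2nN/\epsilon)^{\kappa}$ independent points from $P$, where $\kappa$ is a sufficiently large constant depending only on $b$. With probability at least $1-\epsilon$, every $f\in\mathcal R(N,1)$ that agrees with $f_*$ at these points satisfies $\|f-f_*\|_Q\le\epsilon$ for all $b$-subgaussian $Q$.
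\end{Theorem}
\begin{proof}
Let $\eta\in(0,1/2)$. Choose $\rho=C_b\sqrt{n\log(2n/\eta)}\ge1$ so that the closed ball $K$ of radius $\rho$ about $\mathbf o$ has $P(K)\ge1-\eta$, and so that $\int\|x\|^4dP\le\rho^4$.

The class $\mathcal F=\{g\in\mathcal R(2N,1):|g(\mathbf o)|\le\rho\}$ has an $\eta$-net in $C(K)$ with at most $\exp(CnN^2\rho/\eta)$ elements. To obtain it, approximate $g(\mathbf o)$ within $\eta/3$, each $w_j$ within $\eta/(6N\rho)$, and each $1$-Lipschitz function $\varphi_j-\varphi_j(0)$ within $\eta/(6N)$ on $[-\rho,\rho]$.

For $g'$ in the net, let $E_{g'}=\{x\in K:|g'(x)|>\eta\}$. If $P(E_{g'})>\eta$, the sample misses $E_{g'}$ with probability at most $e^{-\eta J}$. So for $J\ge CnN^2\rho/\eta^2$, with probability at least $1-2\eta$, the sample meets all such sets and its first point lies in $K$.

On this event $g=(f-f_*)/2$ belongs to $\mathcal F$, because it is $1$-Lipschitz and has a zero in $K$. If $g'$ is its approximant in the net, the sample misses $E_{g'}$, and so $P(E_{g'})\le\eta$. Hence $P(|g|>2\eta)\le2\eta$. Since $|g(x)|\le\rho+\|x\|$,
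$$\|g\|_P^2\le4\eta^2+4\rho^2\sqrt{2\eta}.$$
Take $\eta$ to be a large enough power of $\epsilon/(2nN)$, depending only on $b$, and apply (\ref{transfer}) to $g$.
\end{proof}

\section{Sharpness and two hidden layers}

The separating function of Lemma \ref{hole} nearly attains the bound of Theorem \ref{main}.

\begin{Theorem}\label{lower}
Let $s\ge0$, and let $k\ge1$ and $n\ge2k+4$ be integers. Suppose that $0<\delta\le\epsilon\le2^{-2k-8}$ and $k+3\le N\le\epsilon^{-k}$, and put $\ell=\log(e/\delta)$. Then there exist $f\in\mathcal N(N,1)$ and a pair $(X,Y)$ with $Y\preceq sZ$ such that $\E f(X+Z)^2\le\delta^2$ and
$$\PP\big(|f(X+Y)|>\epsilon\big)\ge e^{-C_{k,s}\sqrt\ell}\,\min\Big\{1,\ \frac N\epsilon\cdot\frac{\delta^2}{\epsilon^2}\Big\}^{\frac1{1+s^2}} .$$
\end{Theorem}
\begin{proof}
Let $q$ be the right-hand side, with a constant $C=C_{k,s}\ge1$ to be chosen. Then $q<1/2$ and $\log(1/q)\le(2+C)\ell$. Let $\tilde Z$ be a copy of $Z$, and choose $u>0$ so that the event $A=\{\tilde Z_1>u\}$ has probability $q$. Put $Y=\E[s\tilde Z\mid 1_A]$. Then $Y\preceq sZ$, and on $A$ we have $Y=t\mathbf e$ with $su\le t\le s(u+1)$.

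Take $h$ from Lemma \ref{hole} for this $t$, with $r=2^{k+4}\epsilon$ and $M=\lfloor N/(k+3)\rfloor$. This is allowed because $r^2\le\epsilon$. Put $f=2\epsilon h\in\mathcal N(N,1)$. Let $X=-t\mathbf e$ on $A$ and $X=-T\mathbf e$ off $A$. On $A$ we have $f(X+Y)=f(\mathbf o)=2\epsilon$, which gives the lower bound.

For $T$ large enough, Lemma \ref{hole} shows that
$$\E f(X+Z)^2\le C_k\,q\,\frac{\epsilon^3}Ne^{2t-t^2/2}.$$
The Gaussian tail bounds $(2\pi)^{-1/2}e^{-(u+1)^2/2}\le q\le e^{-u^2/2}$ give $u\le\sqrt{2\log(1/q)}$ and $e^{-t^2/2}\le(\sqrt{2\pi}\,e^{u+1/2}q)^{s^2}$. So for some $C'$ depending only on $k$ and $s$,
$$\E f(X+Z)^2\le q^{1+s^2}\frac{\epsilon^3}Ne^{C'\sqrt{\log(1/q)}}\le\delta^2e^{(C'\sqrt{2+C}-C)\sqrt\ell}.$$
It suffices to choose $C$ with $C\ge C'\sqrt{2+C}$.
\end{proof}

The factor $e^{-C_{k,s}\sqrt\ell}$ is $\delta^{o(1)}$. Letting $\delta\to0$ with $N$ and $\epsilon$ fixed, we see that the exponent $1/(1+s^2)$ in Theorem \ref{main} cannot be increased for any $s$. Likewise the factor $N/\epsilon$ cannot be replaced by a power of it smaller than $1/(1+s^2)$. Some noise in the training distribution is needed too: the network $|x_1|-1$ vanishes on $\{-1,1\}^n$ and has a positive Gaussian norm that does not depend on $n$.

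Finally we add a second layer as in \cite{sung}, by thresholding a sum of functions of the single coordinates. Localized networks with two hidden layers were used in a similar way in \cite{berner} to rule out learning in the uniform norm. Here the two distributions have the same mean and covariance.

\begin{Theorem}\label{deep}
Let $P$ be the standard Gaussian and $Q$ the uniform distribution on $\{-1,1\}^n$. The ReLU network
$$F(x)=\tau\Big(\frac1n\sum_{j=1}^n\big(\tau(x_j)+\tau(-x_j)\big)-\frac9{10}\Big),$$
which has two hidden layers and $2n+1$ units, satisfies $\|F\|_Q=1/10$ and $\|F\|_P^2\le2e^{-n/200}$. Any learner given at most $\frac12e^{n/200}$ labeled samples from $P$ has error at least $1/20$ in $L^2(Q)$, with probability at least $1/4$, for one of the two targets $0$ and $F$.
\end{Theorem}
\begin{proof}
On the cube $F=1/10$. The function $\frac1n\sum_j|x_j|$ is $n^{-1/2}$-Lipschitz and has Gaussian mean $\sqrt{2/\pi}<4/5$. By Gaussian concentration, for $u\ge0$,
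$$P(F>u)\le e^{-n(u+1/10)^2/2}\le e^{-n/200}e^{-nu^2/2}.$$
Integrating against $2u\,du$ gives the bound on $\|F\|_P^2$. Taking $u=0$ shows that, with probability at least $1/2$, the two targets produce the same labeled sample. In that case the learner's output is at distance at least $1/20$ from one of them.
\end{proof}

\bigskip

\noindent{\bf Declarations}

\medskip

\noindent{\bf Data Availability} : This work is purely theoretical and uses no data sets.

\end{document}
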